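# Stress Laws from Low-Order Margins: How Much Extremal Dependence a Generative Model Must Preserve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Deo showed that a generator of heavy-tailed scenarios is valid for all loss systems exactly when it preserves the whole tail measure. In high dimension, generators are usually calibrated and checked on low-order margins. We determine the order that is needed. Consider $m$ nonnegative exposures to $d$ risk factors, and a generator whose $k$-variate tail margins are correct. The critical order is $\sqrt{md}$. For $m\ge2$, the worst-case distortion of joint-stress probabilities is $(md/k^2)^{\Theta(m)}$ below this order and $1+\Theta(md/k^2)$ above it, where the stress law of the exposures is also recovered. The constants depend only on the tail index. A version for slightly randomized exposures holds at every finite stress level without any tail assumption. For a single portfolio we find the exact distortion exponent, which vanishes at integer tail indices and is periodic above one. For reverse stress testing, even order $d-1$ is insufficient.

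## 1. Introduction

A stress test asks how likely it is that several institutions suffer large losses together, and what the system looks like when they do. For heavy-tailed risk factors $\xi\in\mathbb R_+^d$, the limiting tail measure answers both questions. Gupta and Deo (2026) prove that a scenario generator is first-order correct for every regular loss system if and only if it reproduces this measure.

For large $d$, this criterion is hard to meet or verify. Models are commonly fitted or validated through a few factors at a time, for example by pairwise likelihood or extremal coefficients. Gupta and Deo give a three-factor example in which pairwise summaries miss the breadth of distress. However, their necessity proof uses an arbitrary homogeneous loss, while their financial examples mostly act through finitely many nonnegative exposures. This leaves two questions.

**(Q1) Required order:** Up to what order must a generator preserve extremal dependence to be valid for such systems?

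**(Q2) Size of the error:** How wrong can it be at a given order?

We make three contributions.

**i) A sharp threshold.** For $2\le m=o(d)$ exposures, margins of order $k$ guarantee vanishing relative error if and only if $k/\sqrt{md}\to\infty$. Theorem 1 gives matching bounds on both sides of the threshold, with no logarithmic gap. The worst-case ratio falls from exponential in $m$ to nearly one while $k$ changes by a constant factor.

**ii) Recovery of stress laws.** Above the threshold, the stressed law of the exposures and of the largest risk factors is preserved (Theorem 2). No density, sparsity or parametric form is assumed. After a small random perturbation of the exposures, the conclusion holds in total variation for arbitrary distributions and every increasing stress event, however rare (Theorem 3).

**iii) The exact exponent for one portfolio.** For tail index $s\ge1$ and $k\ge s$, the worst-case distortion has order $(1+d/k^2)^{\{s\}(1-\{s\})}$, where $\{s\}$ is the fractional part of $s$ (Theorem 4).

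### 1.1 Literature Review and Positioning

**i) Risk aggregation under partial dependence information.** With univariate margins alone, the tail constant of a sum is determined up to a factor $d^{|s-1|}$ (Embrechts et al., 2009). Embrechts and Puccetti (2010) and Puccetti and Rüschendorf (2012) give bounds under overlapping multivariate margins. Yuen et al. (2020) characterize extreme Value-at-Risk under extremal-coefficient constraints by semi-infinite programming. Kiriliouk and Zhou (2022) estimate failure probabilities from pairwise coefficients. We know of no earlier result giving the size of the remaining uncertainty as a function of $d$, $m$ and $k$.

**ii) Approximate inclusion–exclusion.** The closest precedent is Linial and Nisan (1990). They show that intersections of order about $\sqrt d$ are necessary and sufficient to approximate the probability of a union of $d$ events. Kahn et al. (1996), de Wolf (2008) and Sherstov (2009) sharpen this and treat symmetric Boolean functions. The duality between matching margins and polynomial approximation comes from this literature; see also Bogdanov et al. (2016). Related scalings occur in quantum query complexity: $\sqrt{md}$ for finding $m$ minima (Dürr et al., 2006) and $\sqrt{d/\varepsilon}$ for approximating one sum (van Apeldoorn et al., 2023). Bounded-error algorithms control probabilities additively. Stress testing requires relative control of rare events defined by many overlapping, real-valued sums.

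**iii) Borrowed tools.** We use the counting argument of Clarkson and Shor (1989), the random-rank estimator of a sum (Cohen, 1997), and polynomials combining integer roots with a Chebyshev factor, as in Kahn et al. (1996). One lower bound uses theorems of Paturi (1992) and Sherstov (2012). The new steps are a relative-error expansion for all increasing events (Lemma 1) and a deconvolution that removes the randomization without logarithmic loss (Lemma 2).

**Paper Outline.** Section 2 sets up the problem. Section 3 answers (Q1) and (Q2) for multi-loss systems, and Section 4 treats one portfolio. Section 5 concerns hedging and reverse stress testing. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the maximum norm and $\odot$ for the componentwise product. Exponentials and logarithms of vectors are componentwise. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $s$. Throughout, $1\le k\le d$ and
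$$\ell:=\lfloor k^2/(64d)\rfloor .$$

## 2. Problem Setup and Modeling Assumptions

Let $\xi$ be the true vector of risk factors and $\tilde\xi$ the generated one, both in $\mathbb R_+^d$.

**Assumption 1 (Regular variation).** For some $s>0$, as $u\to\infty$,
$$u^s\,\mathbb P(\xi/u\in\cdot)\to\nu,\qquad u^s\,\mathbb P(\tilde\xi/u\in\cdot)\to\tilde\nu .$$
The limits are finite on sets bounded away from the origin, and convergence holds on all such continuity sets.

The limits satisfy $\nu(tE)=t^{-s}\nu(E)$. They may be singular, so factor models and asymptotically independent factors are included.

**Definition 1 (Preservation of order $k$).** We write $\nu\equiv_k\tilde\nu$ if, for every $I\subseteq[d]$ with $|I|\le k$, the two measures have the same image on $\mathbb R_+^I\setminus\{0\}$. For probability laws this means that all $k$-variate margins agree.

**Definition 2 (Monotone system).** A monotone system with $m$ exposures consists of a matrix $A=(a_{ji})\in\mathbb R_+^{m\times d}$ and a continuous, nondecreasing, positively $1$-homogeneous map $L:\mathbb R_+^m\to\mathbb R_+$. Its limiting stress region is
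$$\mathcal S=\{z:L(Az)\ge1\}.$$

By homogeneity, $u^s\,\mathbb P(L(A\xi)\ge u)\to\nu(\mathcal S)$. If $\nu(\mathcal S)>0$, the scaled stress law converges to $\nu(\cdot\mid\mathcal S)$.

**Example 1 (Financial networks).** In the reinsurance and fire-sale networks of Gupta and Deo (2026), the limiting losses are nonnegative linear forms. The same holds in their clearing network when external resources are bounded. Joint stress of $m$ institutions corresponds to $L(y)=\min_jy_j$. Aggregate stress corresponds to $\sum_jy_j$. Stress of at least $j$ institutions corresponds to the $j$th largest coordinate.

**Definition 3 (Worst-case distortion).** Let $\Lambda(d,m,k)\in[1,\infty]$ be the least constant such that
$$\tilde\nu(\mathcal S)\le\Lambda(d,m,k)\,\nu(\mathcal S)$$
for all tail measures $\nu\equiv_k\tilde\nu$ of index $s$ and all monotone systems with $m$ exposures.

The definition is symmetric in $\nu$ and $\tilde\nu$, so it also controls underestimation. The corresponding ratio for the extreme Value-at-Risk of $L(A\xi)$ is $\Lambda^{1/s}$.

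## 3. The Order of Dependence That Must Be Preserved

### 3.1 Joint-stress probabilities

**Theorem 1 (A sharp threshold at order $\sqrt{md}$).** Let $m\ge2$. There are constants $c,C$ with the following properties.

(i) If $Cm\le k\le c\sqrt{md}$, then
$$\log\Lambda(d,m,k)\asymp m\log\frac{md}{k^2}.$$
Moreover, for every $k\ge m$, the joint-stress event $L=\min$ already gives
$$\Lambda(d,m,k)\ge\Big(\frac{md}{150k^2}\Big)^{m-1}.\tag{1}$$

(ii) If $C\sqrt{md}\le k\le cd$, then
$$\Lambda(d,m,k)-1\asymp\frac{md}{k^2}.$$

The lower bounds hold even for pairs with identical $k$-variate distributions whose densities, outside a ball, are positive, continuous and exactly homogeneous (Lemma 3). Such pairs satisfy the first- and second-order tail assumptions of Gupta and Deo. Hence no procedure that uses only $k$-variate margins can tell them apart, whatever the sample size.

**Corollary 1 (Validity criterion).** Let $d\to\infty$ and $2\le m=o(d)$. Then $\Lambda(d,m,k)\to1$ if and only if $k/\sqrt{md}\to\infty$.

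### 3.2 Stress laws and stress summaries

Let $T(z)$ list the $m$ largest positive coordinates of $z$, together with their labels. Ties are broken by label, and the list is shorter if fewer coordinates are positive. Call a measurable summary $\varphi(y,T)$ *admissible* if
$$|\varphi|\le1,\qquad|\varphi(e^x\odot y,T)-\varphi(y,T)|\le\|x\|\quad\text{for all }x\in\mathbb R^m .$$
Up to a constant factor, this covers loss shares, the Herfindahl index, and bounded Lipschitz functions of log aggregate loss.

**Theorem 2 (Preservation of stress laws).** Let $m\ge1$, $k\ge C\sqrt{md}$ and $\nu\equiv_k\tilde\nu$. For every monotone system and every admissible $\varphi$,
$$\Big|\int_{\mathcal S}\varphi(Az,T(z))\,d(\tilde\nu-\nu)\Big|\le C\,\frac{md}{k^2}\,\nu(\mathcal S).$$
Consequently, if $\nu(\mathcal S)>0$, $Z\sim\nu(\cdot\mid\mathcal S)$ and $\tilde Z\sim\tilde\nu(\cdot\mid\mathcal S)$, then
$$\big|\mathbb E\varphi(A\tilde Z,T(\tilde Z))-\mathbb E\varphi(AZ,T(Z))\big|\le C\,\frac{md}{k^2}.$$

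No regularity in $T$ is required. Thus the identities and sizes of the dominant factors under stress are preserved in total variation.

**Remark 1.** Below the threshold, the stress laws can be nearly singular. Suppose the right side $\lambda$ of (1) exceeds one. The proof of (1), before the smoothing step of Lemma 3, gives measures with $\tilde\nu(\mathcal S)>\lambda\nu(\mathcal S)$. Under both, the exposures $y=Az$ satisfy $y_m\le y_1$ on $\mathcal S$. Add to both the same tail measure, carried by a ray on which $y_m>y_1$ and giving $\mathcal S$ mass $\lambda^{-1/2}\tilde\nu(\mathcal S)$. The stressed probability of $\{y_m>y_1\}$ is then at least $1-\lambda^{-1/2}$ under one law and at most $\lambda^{-1/2}$ under the other.

### 3.3 Finite stress levels

For an integer $r\ge1$, let $W=(W_1,\dots,W_m)$ be independent of the risk factors, with $1/W_j$ i.i.d. $\mathrm{Gamma}(r,1)$. A set $U$ is *increasing* if $y\in U$ and $y'\ge y$ imply $y'\in U$.

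**Theorem 3 (Distribution-free validity).** Let $\xi,\tilde\xi$ be arbitrary random vectors in $\mathbb R_+^d$ with the same $k$-variate margins, and suppose $\ell\ge m(r+1)$. For $A\in\mathbb R_+^{m\times d}$, put $X=rW\odot A\xi$ and $\tilde X=rW\odot A\tilde\xi$. For every increasing Borel set $U\subseteq\mathbb R_+^m\setminus\{0\}$,
$$|\mathbb P(\tilde X\in U)-\mathbb P(X\in U)|\le5\cdot4^{-\ell}\,\mathbb P(X\in U).$$
If these probabilities are positive, then
$$\mathsf{TV}\Big(\mathsf{Law}\big(\tilde X,T(\tilde\xi)\mid\tilde X\in U\big),\ \mathsf{Law}\big(X,T(\xi)\mid X\in U\big)\Big)\le5\cdot4^{-\ell}.$$

With the largest permitted $r$, each multiplier $rW_j$ is $1+O_P(\sqrt{md}/k)$. The theorem applies to non-proportional thresholds and to events that are null for the tail measure. Some perturbation is necessary: uniform binary vectors of even and of odd weight have the same $(d-1)$-variate margins, but their sums are mutually singular.

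## 4. The Exact Distortion for a Single Portfolio

When $m=1$, the stress event is $\{a^\intercal\xi\ge u\}$ with $a\ge0$. Define
$$\vartheta(s)=\begin{cases}1-s,&0<s\le1,\\ \{s\}(1-\{s\}),&s\ge1.\end{cases}$$

**Theorem 4 (Risk aggregation with $k$-variate margins).** For all $1\le k\le d$,
$$\Lambda(d,1,k)\asymp\begin{cases}d^{\,s-k},&k\le s,\\ (1+d/k^2)^{\vartheta(s)},&k\ge s.\end{cases}$$
If $s$ is an integer and $k\ge s$, then $\Lambda(d,1,k)=1$. For every $s$, if $\ell\ge\lfloor s\rfloor+2$, then $\Lambda(d,1,k)\le1+5\cdot4^{-\ell}$.

Take $s=2.5$, the index in the experiments of Gupta and Deo. Univariate margins leave a factor of order $d^{3/2}$ undetermined, and pairs leave $d^{1/2}$. Every fixed order $k\ge3$ leaves $d^{1/4}$. The distortion becomes bounded only when $k$ reaches order $\sqrt d$. At $s=3$, triples determine the tail constant exactly.

## 5. Hedged Exposures and Reverse Stress Testing

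Two tasks can require dependence of full order. Following Gupta and Deo, the limiting reverse-stress solutions are the maximizers of the limiting tail density over $\mathcal S$.

**Proposition 1 (Failure at order $d-1$).** Let $d\ge2$.

(i) Let $a=(1,-1,\dots,-1)$. There are $\xi,\tilde\xi$ satisfying Assumption 1, with the same $(d-1)$-variate margins, such that $a^\intercal\xi\le0$ almost surely and $\mathbb P(a^\intercal\tilde\xi\ge u)=2^{1-d}u^{-s}$ for $u\ge1$.

(ii) There is a vector $\xi$ with a positive continuous limiting density for which the following holds. Take any monotone system, any $z^\circ\in(0,\infty)^d$ with $L(Az^\circ)=1$, and any $\varepsilon>0$. Then some $\tilde\xi$ with the same $(d-1)$-variate margins has a positive continuous limiting density whose reverse-stress solutions all lie within $\varepsilon$ of $z^\circ$.

**Remark 2 (Scope).** Our results concern the information in exactly matched margins. They do not give sample-size guarantees for estimating those margins. The constants are not optimized, and the transition in Theorem 1 is located only up to a constant factor.

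## Appendix A. Proofs of Main Results

We first record the standard facts that we use.

*Fejér polynomials.* For $n\ge1$, define the polynomial $F_n$ of degree $n-1$ by $F_n(d\sin^2t)=\sin^2(nt)/(n^2\sin^2t)$. Then
$$F_n(0)=1,\qquad0\le F_n(x)\le\min\Big\{1,\frac d{n^2x}\Big\}\ \text{ on }(0,d],\qquad|F_n(\zeta)|\ge\frac4{\pi^2}\ \text{ for }|\zeta|\le\frac d{n^2}.\tag{2}$$
The last bound holds for complex $\zeta$. It follows from $F_n(\zeta)=\prod_{i=1}^{n-1}\big(1-\zeta/(d\sin^2(i\pi/n))\big)$, the inequality $\sin(i\pi/n)\ge2\min(i,n-i)/n$, and Wallis's product.

*Bernstein's inequality.* If $\deg P\le n$ and $|P|\le1$ on $[-1,1]$, then $|P(w)|\le\max_\pm|w\pm\sqrt{w^2-1}|^n$ for complex $w$. After rescaling, every $P$ of degree at most $n$ satisfies
$$|P(0)|\le e^{3n\sqrt\tau}\max_{[\tau,1]}|P|\qquad(0<\tau\le\tfrac14),\tag{3}$$
$$|P(\zeta)|\le e^{Cn/k}\max_{[0,d]}|P|\qquad(|\zeta|\le d/k^2).\tag{4}$$

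*Approximate degree.* Let $\widetilde{\deg}(g)$ be the least degree of a polynomial that is within $1/3$ of the Boolean function $g$ on the cube. Paturi (1992) shows that "more than $J$ of $n$ bits equal one" has approximate degree of order $\sqrt{(J+1)n}$ for $0\le J\le n/2$. In particular, majority has linear approximate degree. Sherstov (2012, Section 6) shows that if $F$ has $N$ inputs and $\widetilde{\deg}(F)=\Omega(N)$, then
$$\widetilde{\deg}\big(F(g,\dots,g)\big)=\Omega\big(N\,\widetilde{\deg}(g)\big)$$
for every Boolean $g$, where the copies of $g$ have disjoint inputs.

### A.1 Proofs from Section 3

The next three lemmas are proved in Appendix B. Let $W$ be as in Section 3.3, and put $b=m(r+1)$.

**Lemma 1 (Transfer).** Let $\mu\equiv_k\tilde\mu$ be $\sigma$-finite measures on $\mathbb R_+^d$, let $A\in\mathbb R_+^{m\times d}$, and let $U\subseteq\mathbb R_+^m\setminus\{0\}$ be an increasing Borel set. Suppose $M=\int\mathbb P(W\odot Az\in U)\,d\mu$ and its analogue $\tilde M$ are finite.

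(i) If $\ell\ge b$ and $g$ is measurable with $|g(y,T)|\le\mathbf 1_U(y)$, then
$$\Big|\int\mathbb E\,g(W\odot Az,T(z))\,d(\tilde\mu-\mu)\Big|\le5\cdot4^{-\ell}M.$$

(ii) If $b\le k\le\sqrt{bd}$, then $\tilde M\le4\,(64e\,bd/k^2)^b\,M$.

**Lemma 2 (Deconvolution).** Let $r=\lfloor s\rfloor+1$ and $\Omega\ge\max(1,s)$. There are a probability density $\kappa$ and a real function $K$ on $\mathbb R^m$ such that $\kappa(x)=\mathbb EK(x-\log W)$ almost everywhere, and
$$\int\|x\|e^{s\|x\|}\kappa(x)\,dx\le\frac C\Omega,\qquad\int e^{s\|x\|}|K(x)|\,dx\le e^{C\Omega m}.$$

**Lemma 3 (Witnesses).** Fix a monotone system and $\lambda\ge1$, and put $f(v)=L(Av)^s$. Suppose no polynomial $q$ of degree at most $k$ satisfies
$$f\le q\le\lambda f\quad\text{on }\{0,1\}^d.\tag{5}$$
Then there are $\xi,\tilde\xi$ with identical $k$-variate margins and $\tilde\nu(\mathcal S)>\lambda\nu(\mathcal S)$. Outside a ball, their densities are positive, continuous and homogeneous of degree $-(s+d)$.

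**Proof of Theorem 3:** Apply Lemma 1(i) to the two probability laws, with $rA$ in place of $A$. The unnormalized laws on $U$ then differ by at most $5\cdot4^{-\ell}M$ in variation norm. This gives the first claim. For finite measures $Q,\tilde Q$ with masses $M,\tilde M$, we have $\mathsf{TV}(\tilde Q/\tilde M,Q/M)\le\|\tilde Q-Q\|_{\rm var}/M$, which gives the second. ∎

From now on $r=\lfloor s\rfloor+1$, so $\mathbb EW_1^s<\infty$. Bounding the maximum by the sum and using Jensen's inequality gives
$$\mathbb E\max_jW_j^s\le Cm,\qquad\mathbb E\min_jW_j^s\ge\mathbb E\Big(\sum_j1/W_j\Big)^{-s}\ge(mr)^{-s}.\tag{6}$$

**Proof of Theorem 2:** Let $U=\{L\ge1\}$ and $g=\varphi\mathbf 1_U$. Put $g_x(y,T)=g(e^x\odot y,T)$ and $\bar g=\int g_x\,\kappa(x)\,dx$. In integrals against $\nu$ or $\tilde\nu$, these functions are evaluated at $(Az,T(z))$.

**Step 1: Smoothing error.** Monotonicity and homogeneity give $e^{-\|x\|}L(y)\le L(e^x\odot y)\le e^{\|x\|}L(y)$. Hence
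$$|g_x-g|\le\|x\|\mathbf 1_U+\mathbf 1\{e^{-\|x\|}\le L<e^{\|x\|}\}.$$
The $\nu$-integral of the right side is at most $(1+2s)\|x\|e^{s\|x\|}\nu(\mathcal S)$. By Lemma 2, $\int|\bar g-g|\,d\nu\le C\nu(\mathcal S)/\Omega$. The same holds for $\tilde\nu$.

**Step 2: Transfer.** By Lemma 2,
$$\bar g(y,T)=\int K(x)\,\mathbb E\,g_x(W\odot y,T)\,dx .$$
The function $|g_x|$ is bounded by the indicator of the increasing set $e^{-x}\odot U$. For this set, (6) gives $M\le Cme^{s\|x\|}\nu(\mathcal S)$, and similarly for $\tilde M$. Fubini's theorem and Lemma 1(i) yield
$$\Big|\int\bar g\,d(\tilde\nu-\nu)\Big|\le Cm\,4^{-\ell}e^{C\Omega m}\,\nu(\mathcal S).$$

**Step 3: Choice of $\Omega$.** Take $\Omega=c\ell/m$, with $c$ small enough that $e^{C\Omega m}\le2^\ell$. When $k^2/(md)$ exceeds a large constant, the conditions of both lemmas hold and $\Omega\asymp k^2/(md)$. Since $m2^{-\ell}\le m/\ell$, Steps 1 and 2 give
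$$\Big|\int g\,d(\tilde\nu-\nu)\Big|\le\frac C\Omega\big(\nu(\mathcal S)+\tilde\nu(\mathcal S)\big).$$
Taking $\varphi=1$ shows that $\tilde\nu(\mathcal S)\le2\nu(\mathcal S)$ once $\Omega$ is large. This proves the first claim, and normalization gives the second. ∎

**Proof of Theorem 1:**

**Upper bounds.** For (ii), take $\varphi=1$ in Theorem 2. For (i), apply Lemma 1(ii) with $U=\{L\ge1\}$. By (6), $M\le Cm\,\nu(\mathcal S)$ and $\tilde M\ge(mr)^{-s}\tilde\nu(\mathcal S)$. Therefore
$$\Lambda\le Cm^{1+s}\,(Cmd/k^2)^{m(r+1)},$$
which gives $\log\Lambda\le Cm\log(md/k^2)$ in the stated range.

**Lower bound in (i).** Put $m'=m-1$ and $n=\lfloor(d-1)/m'\rfloor$, so that $nm'\ge d/4$. Let $y_1,\dots,y_{m'}$ be sums over disjoint blocks of $n$ coordinates in $[d-1]$, and let $y_m=z_d$. Take $L=\min$. On binary vectors with $v_d=1$, the function $f$ is the indicator that every block contains a one.

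Suppose $q$ satisfies (5). Let $P(t)$ be its mean when $v_d=1$ and the other bits are independent Bernoulli($t$). Then $\deg P\le k$ and
$$(1-(1-t)^n)^{m'}\le P(t)\le\lambda\,(1-(1-t)^n)^{m'},\qquad0\le t\le1.$$
Thus $P_1(t)=P(t)/t^{m'}$ is a polynomial with $P_1(0)\ge n^{m'}$ and $|P_1|\le\lambda\tau^{-m'}$ on $[\tau,1]$. Applying (3) with $\sqrt\tau=m'/(2k)$ gives
$$\lambda\ge\Big(\frac{nm'^2}{4e^{3/2}k^2}\Big)^{m'}\ge\Big(\frac{md}{144k^2}\Big)^{m-1}.$$
Lemma 3 now gives (1).

**Lower bound in (ii).** Keep the same exposures. For an integer $1\le J\le n/2$, set
$$L(y)=\min\Big\{(J+1)y_m,\ \max\{Jy_m,\ \mathrm{med}(y_1,\dots,y_{m'})\}\Big\},$$
where $\mathrm{med}$ is the $\lceil m'/2\rceil$th largest value. On binary vectors with $v_d=1$, we have $f=(J+1)^s$ if at least $\lceil m'/2\rceil$ blocks contain more than $J$ ones, and $f=J^s$ otherwise.

Suppose $q$ satisfies (5) with
$$\lambda=1+\tfrac13\big(1-(J/(J+1))^s\big)\ge1+c/J .$$
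Then $(q-J^s)/((J+1)^s-J^s)$ is within $1/3$ of this majority of thresholds. The theorems of Paturi and Sherstov force
$$k\ge cm'\sqrt{Jn}\ge c_1\sqrt{Jmd}.$$
This fails for $J=\lceil2k^2/(c_1^2md)\rceil$. In the stated range, this $J$ has order $k^2/(md)$ and is at most $n/2$. Lemma 3 therefore gives $\Lambda\ge1+c\,md/k^2$. ∎

**Proof of Corollary 1:** Sufficiency follows from Theorem 2. Suppose $k/\sqrt{md}$ is bounded along a subsequence. Then $k\le k':=\lceil C'\sqrt{md}\rceil$ for a large constant $C'$, and $k'=o(d)$. Since $\Lambda$ is nonincreasing in $k$, Theorem 1(ii) at $k'$ bounds $\Lambda-1$ away from zero. ∎

### A.2 Proofs from Section 4

**Proof of Theorem 4:** For $m=1$, the quantity $M$ in Lemma 1 equals $\mathbb E[W^s]\,\nu(\mathcal S)$. The last claim therefore follows from Lemma 1(i).

By polar decomposition, there is a finite measure $H$ on the unit sphere such that $\nu(h>1)=\int h\,dH$ for every nonnegative measurable $s$-homogeneous $h$. Define $\tilde H$ likewise. If $h$ depends on at most $k$ coordinates, then $\int h\,dH=\int h\,d\tilde H$. Also $\nu(\mathcal S)=\int(a^\intercal z)^s\,dH$. For integer $s\le k$, expanding this power gives $\Lambda=1$.

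**Upper bound.** Put $w_i=a_iz_i$. Write $l\preceq i$ if $(w_l,l)\le(w_i,i)$ lexicographically. For $w_i>0$, let $J_i=\sum_{l\preceq i}w_l/w_i\in[1,d]$. Since $1-(1-t)^s\asymp t$ on $[0,1]$, telescoping gives
$$(a^\intercal z)^s=\sum_{i:w_i>0}w_i^s\big(J_i^s-(J_i-1)^s\big)\asymp\sum_{i:w_i>0}w_i^sJ_i^{s-1}.$$
If $\deg P\le k-1$, then $w_i^sP(J_i)$ is a linear combination of nonnegative $s$-homogeneous functions of at most $k$ coordinates, each bounded on the sphere. Consequently, for any such $P$ that is positive on $[1,d]$,
$$\Lambda(d,1,k)\le C\,\frac{\max_{[1,d]}x^{1-s}P(x)}{\min_{[1,d]}x^{1-s}P(x)}.\tag{7}$$
For $k\le s$, the choice $P=x^{k-1}$ gives $Cd^{s-k}$.

Now let $k>s$ and $\theta=\{s\}>0$. Let $n$ be the largest power of two not exceeding $\min(k-\lfloor s\rfloor,\sqrt d)$. Put $D=d/n^2\asymp1+d/k^2$ and $D_i=d4^{-i}$. We claim that
$$Q(x):=\sum_{i=0}^{\log_2n}D_i^{\theta-1}F_{2^i}(x)\asymp(x+D)^{\theta-1}\quad\text{on }[0,d].$$
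For the lower bound, keep the term with the smallest $D_i\ge x$ and use (2). For the upper bound, use $F_{2^i}(x)\le\min(1,D_i/x)$ and sum the two geometric series.

If $s<1$, take $P=Q$ in (7) to get $CD^{1-s}$. If $s>1$, take $P=x^{\lfloor s\rfloor-1}(1+xQ)$, which has degree at most $k-1$. Then
$$x^{1-s}P(x)\asymp x^{-\theta}+\Big(\frac x{x+D}\Big)^{1-\theta}.$$
The right side is at most $2$ on $[1,d]$. Splitting at $x=D^{1-\theta}$ shows that it is at least $cD^{-\theta(1-\theta)}$. Now apply (7).

**Lower bound.** Take $a=(1,\dots,1)$ and suppose $q$ satisfies (5). Let $V$ have independent Bernoulli($x/d$) coordinates. Standard binomial moment bounds give
$$\mathbb Ef(V)=x\,\mathbb E\big(1+\mathrm{Bin}(d-1,x/d)\big)^{s-1}\asymp x(1+x)^{s-1}.$$
Hence $P(x)=\mathbb Eq(V)/x$ is a polynomial of degree at most $k-1$ with
$$c(1+x)^{s-1}\le P(x)\le C\lambda(1+x)^{s-1}\quad\text{on }[0,d].\tag{8}$$
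By Lemma 3 it suffices to bound $\lambda$ from below.

If $k\le s$, the degree is bounded. The bound $|P|\le C\lambda$ on $[0,1]$ then gives $P(d)\le C\lambda d^{k-1}$, so $\lambda\ge cd^{s-k}$.

Let $k>s$, with $s$ not an integer, and now put $D=d/k^2$. We may assume $D$ is large, since $\Lambda\ge1$. If $s<1$, apply (3) to $t\mapsto P(dt)$ with $\tau=1/(4k^2)$. This gives $c\le P(0)\le C\lambda D^{s-1}$, as required.

If $s>1$, write $s-1=\alpha+\theta$ with $\alpha=\lfloor s\rfloor-1$. By (2) and (8), the polynomial $PF_k^{\lceil s\rceil}$ has degree at most $Ck$ and is bounded by $C\lambda D^{s-1}$ on $[0,d]$. By (4) and (2), $|P|\le C\lambda D^{s-1}$ on the disc $|\zeta|\le D$. Let $P_\alpha$ be the Taylor polynomial of $P$ at zero of degree $\alpha$. Cauchy's estimates give
$$|P(x)-P_\alpha(x)|\le C\lambda D^{\theta-1}x^{\alpha+1},\qquad0\le x\le D/2.$$
Together with (8), this gives $|P_\alpha|\le C\lambda$ on $[0,1]$. Hence $|P_\alpha(x)|\le C\lambda x^\alpha$ for $x\ge1$. At $x=D^{1-\theta}$ we obtain $cx^{\alpha+\theta}\le P(x)\le C\lambda x^\alpha$. Thus $\lambda\ge cD^{\theta(1-\theta)}$. ∎

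### A.3 Proofs from Section 5

Let $R$ denote an independent Pareto variable with $\mathbb P(R>t)=t^{-s}$ for $t\ge1$. If $V$ has density $g$, then $RV$ has density
$$\mathcal Pg(x)=\int_1^\infty st^{-s-1-d}g(x/t)\,dt.$$
In particular, $f_0:=\mathcal P\mathbf 1_{[0,1]^d}=\frac s{s+d}\max(1,\|x\|)^{-s-d}$.

**Proof of Proposition 1:** (i) Take $\xi=RV$ and $\tilde\xi=R\tilde V$, where $V$ and $\tilde V$ are uniform on the binary vectors of even and odd weight. Their $(d-1)$-variate margins agree. The only binary vector with $a^\intercal v>0$ is $(1,0,\dots,0)$.

(ii) Let $\xi$ have density $f_0$. Constants in this proof may depend on $d$, the system and $z^\circ$, but not on $\eta$. Put $w=z^\circ/(2\|z^\circ\|)$ and $\eta_0=\min_iw_i/2$. Let $h_\eta$ be the triangular density on $[-\eta,\eta]$. For $\eta<\eta_0$, set
$$\Delta(v)=\prod_{i=1}^d(h_\eta-h_{\eta_0})(v_i-w_i),\qquad\tilde f=f_0+c_0\eta^{d-2}\,\mathcal P\Delta .$$
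Integrating $\Delta$ over any one coordinate gives zero. So $\tilde f$ and $f_0$ have the same $(d-1)$-variate margins.

Expand $\Delta$ into $2^d$ products. A product with $j\ge1$ factors $h_\eta$ is $O(\eta^{-j})$. It is nonzero at $x/t$ only for $t\ge\|x\|$ in an interval of relative length $O(\eta)$. Its image under $\mathcal P$ is therefore $O(\eta^{1-j})f_0$. For $j=0$, the image is $O(1)f_0$.

For small $c_0$, it follows that $\tilde f=f_1+f_2$, where $f_0/2\le f_1\le2f_0$ and $f_2\ge0$ comes from $j=d$. Thus $\tilde f$ is a positive probability density. Both parts are continuous and homogeneous for $\|x\|\ge1$, and their homogeneous extensions sum to the limiting density.

The extension of $f_1$ is bounded on $\mathcal S$, uniformly in $\eta$. The extension of $f_2$ is at least $c/\eta$ at $z^\circ$, and it vanishes off the rays that pass within $\eta$ of $w$. For small $\eta$, every maximizer therefore lies on such a ray. By homogeneity it also satisfies $L(Az)=1$. These points converge to $z^\circ$ as $\eta\to0$. ∎

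## Appendix B. Proofs of Technical Lemmas

**Proof of Lemma 1:**

**Step 1: Selecting a few factors.** For $j\in[m]$ and $i\in[d]$, let $G_{ji1}<G_{ji2}<\cdots$ be the arrival times of independent unit-rate Poisson processes. Given $z$, form lists $0,1,\dots,m$ of *tickets*:

- In list $j\ge1$, factor $i$ holds $r$ tickets, with values $a_{ji}z_i/G_{jil}$ for $1\le l\le r$.
- In list $0$, factor $i$ holds one ticket, with value $z_i$.

Discard tickets of value zero, and break ties by label.

For $I\subseteq[d]$, consider only the tickets held by $I$. The *winners* of $I$ are the $r$ best tickets in each list $j\ge1$ and the $m$ best in list $0$, or all of them if there are fewer. Let $\beta(I)$ be the set of factors holding a winner, so $|\beta(I)|\le b$. Let $T(I)$ be the labelled winners in list $0$. Let $Y_j(I)$ be the $r$th best value in list $j$, or zero if that list is empty.

The vector $Y(I)$ is nondecreasing in $I$. For fixed $z$ and $j$, the points $G_{jil}/(a_{ji}z_i)$ form a Poisson process of rate $(Az)_j$. Therefore $(Y,T):=(Y([d]),T([d]))$ has the law of $(W\odot Az,T(z))$.

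**Step 2: Counting bases.** Call $B$ a *basis* if $\beta(B)=B$. Say that $i\notin B$ *violates* $B$ if $\beta(B\cup\{i\})\ne B$, and let $v(B)$ be the number of violators. Then
$$\beta(I)=B\iff B\text{ is a basis},\ B\subseteq I,\text{ and }I\text{ contains no violator of }B.\tag{9}$$
Indeed, if $\beta(I)=B$, then every set between $B$ and $I$ has the same winners as $I$. Conversely, a factor with no winner in $B\cup\{i\}$ has none in a larger set. So the right side of (9) implies that $I$ and $B$ have the same winners.

By (9), exactly one basis has $v(B)=0$. For this basis, $(Y(B),T(B))=(Y,T)$.

Let $\mathcal N(x)$ be the number of bases with $v(B)\le x$. For $x\ge b'\ge b$, include each factor in $I$ independently with probability $t=b'/(b'+x)$. By (9), the probabilities $t^{|B|}(1-t)^{v(B)}$ sum to one over all bases. Hence $\mathcal N(x)\,t^{b'}(1-t)^x\le1$, which gives
$$\mathcal N(x)\le(2ex/b')^{b'}.\tag{10}$$

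**Step 3: A low-order expansion.** For a polynomial $p$ with $b+\deg p\le k$, define
$$Q_pg=\sum_{|B|\le b}\mathbf 1\{B\text{ is a basis}\}\,g(Y(B),T(B))\,p(v(B)).$$
Given the Poisson processes, the first two factors depend only on $z_B$. The count $v(B)$ is a sum of indicators, each depending on $z_B$ and one further coordinate. Expanding $p$ therefore writes $Q_pg$ as a finite linear combination of terms that each involve at most $k$ coordinates.

Each term is bounded by $\mathbf 1_U(Y(B))\le\mathbf 1_U(Y)$, so it is integrable. Each term vanishes when its coordinates are all zero, since $0\notin U$. Consequently,
$$\int\mathbb E\,Q_pg\,d\mu=\int\mathbb E\,Q_pg\,d\tilde\mu.\tag{11}$$

**Step 4: Part (i).** Let $n=\lceil2\sqrt{d/\ell}\rceil$ and
$$p(x)=F_n(x)^{3\ell}\prod_{i=1}^\ell(1-x/i).$$
Then $b+\deg p\le2\ell+6\sqrt{d\ell}\le8\sqrt{d\ell}\le k$. We have $p(0)=1$ and $p(1)=\dots=p(\ell)=0$. For integers $\ell<j\le d$, (2) gives
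$$|p(j)|\le\binom{j-1}{\ell}\Big(\frac\ell{4j}\Big)^{3\ell}\le\Big(\frac{ej}\ell\Big)^\ell\Big(\frac\ell{4j}\Big)^{3\ell}.$$
Apply (10) with $b'=\ell\ge2$. Summing over bases,
$$\sum_{B:\,v(B)\ge1}|p(v(B))|\le\Big(\frac{2e^2}{64}\Big)^\ell\sum_{j>\ell}\Big(\frac\ell j\Big)^\ell\le2\cdot4^{-\ell}=:\delta.$$
Since $U$ is increasing, $|Q_pg-g(Y,T)|\le\delta\mathbf 1_U(Y)$ pointwise. By (11), the quantity in (i) is at most $\delta(M+\tilde M)$. Taking $g=\mathbf 1_U$ gives $M+\tilde M\le2M/(1-\delta)$. As $\delta\le1/8$, the claim follows.

**Step 5: Part (ii).** Let $n=\lfloor(k+1)/(b+1)\rfloor\ge k/(4b)$ and $p=F_n^{b+1}$, so that $b+\deg p\le k$. Put $D=16b^2d/k^2\ge\max(b,d/n^2)$. Split the bases dyadically according to $v(B)$. By (2) and (10),
$$\sum_Bp(v(B))\le\sum_{i\ge0}2^{-(i-1)(b+1)}\mathcal N(2^iD)\le4(4eD/b)^b.$$
Since $p\ge0$ on $[0,d]$ and $p(0)=1$,
$$\mathbf 1_U(Y)\le Q_p\mathbf 1_U\le4(4eD/b)^b\,\mathbf 1_U(Y).$$
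Now apply (11). ∎

**Proof of Lemma 2:** Dividing by the characteristic function of $\log W$ costs a factor exponential in $\sum_j|\omega_j|$. We therefore start from a bump on a small cube and cut off its spectrum where this sum exceeds a multiple of $\Omega m$. Fourier transforms are unitary.

**Step 1: Construction.** Fix a real, even $\phi\in C_c^\infty(-1,1)$ with $\int\phi^2=1$. Put
$$\Phi(x)=\prod_j\sqrt\Omega\,\phi(\Omega x_j),\qquad N(\omega)=\sum_j(\Omega^2+\omega_j^2)^{1/2}.$$
For $j\in[m]$ and either sign, write $\omega'=\omega\pm\mathrm i(s/2)e_j$. On the strip $|\operatorname{Im}w|\le\Omega/2$, the function $(\Omega^2+w^2)^{1/2}$ is analytic and its derivative has modulus at most one. Hence $|N(\omega')-N(\omega)|\le s/2$ and $|\partial_jN(\omega')|\le1$.

Consider the measures
$$|\hat\Phi(\omega)|^2d\omega,\qquad|\hat\Phi(\omega')|^2d\omega,\qquad\Omega^2|\partial_j\hat\Phi(\omega')|^2d\omega.\tag{12}$$
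Each is a product measure with mass between $c$ and $C$, because at most one factor is modified and $s/(2\Omega)\le1/2$. After normalization, each $\omega_i/\Omega$ has second moment at most $C$. Thus, under each of them, $N(\omega)$ has variance at most $C\Omega^2m$ and mean at most $\tau:=C_0\Omega m$, for a suitable $C_0\ge1$.

Let $\rho(t)=\min\{1,(2-t/\tau)_+\}$. Let $\chi=\rho*\gamma$, where $\gamma$ is the standard normal density. The function $\chi$ is entire. Since $|\gamma(u+\mathrm iv)|=e^{v^2/2}\gamma(u)$, for $t=u+\mathrm iv$ with $|v|\le s$ we have
$$|1-\chi(t)|\le C\,\frac{(u-\tau)_++1}\tau,\qquad|\chi'(t)|\le\frac C\tau,\qquad|\chi(t)|\le Ce^{\pi(2\tau-u)}.\tag{13}$$
Define $\psi$ by $\hat\psi=\hat\Phi\,\chi(N)$, and put $\kappa=\psi^2/\int\psi^2$.

The transform $\hat\psi$ is real and even, and it decays faster than any exponential. So $\psi$ is real on $\mathbb R^m$ and extends to an entire function. By Markov's inequality, $N\le3\tau/2$ with $|\hat\Phi|^2$-probability at least $1/3$, and on that event $\chi(N)\ge1/2$. Hence $\int\psi^2\ge1/12$.

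**Step 2: Concentration.** Let $h=\Phi-\psi$, so that $\hat h=\hat\Phi\,(1-\chi(N))$. A contour shift in $\omega_j$ and Plancherel's identity give
$$\int(1+\Omega^2x_j^2)\,e^{\pm sx_j}h(x)^2\,dx=\int\Big(|\hat h(\omega')|^2+\Omega^2|\partial_j\hat h(\omega')|^2\Big)d\omega .$$
By the product rule, (13) and the moment bounds for (12), the right side is at most
$$C\,\frac{\Omega^2m+1}{\tau^2}+C\,\frac{\Omega^2}{\tau^2}\le\frac Cm .$$
Summing over $j$ and both signs gives $\int(1+\Omega^2\|x\|^2)e^{s\|x\|}h^2\le C$. The same bound holds for $\Phi$, which is supported in $\|x\|\le1/\Omega$, and hence for $\psi$. Since $2\Omega\|x\|\le1+\Omega^2\|x\|^2$, the bound on $\kappa$ follows.

**Step 3: Growth off the real axis.** For real $v$ with $\|v\|\le\pi$, Plancherel's identity and (13) give
$$\int e^{\pm sx_j}|\psi(x+\mathrm iv)|^2dx\le\int|\hat\psi(\omega')|^2e^{2\pi N(\omega)}d\omega\le Ce^{4\pi\tau}.$$
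Therefore $\int e^{s\|x\|}|\kappa(x+\mathrm iv)|\,dx\le Cme^{4\pi\tau}$.

**Step 4: Inversion.** Take the Hankel contour consisting of the unit circle and both sides of $(-\infty,-1]$. On it, $|\zeta|\ge1$ and $|\arg\zeta|\le\pi$. Put $\varrho(d\zeta)=\frac{\Gamma(r)}{2\pi\mathrm i}e^\zeta\zeta^{-r}d\zeta$. Hankel's formula for $1/\Gamma$ gives, for real $\omega$,
$$\int\zeta^{-\mathrm i\omega}\varrho(d\zeta)=\frac{\Gamma(r)}{\Gamma(r+\mathrm i\omega)}=\frac1{\mathbb EW_1^{-\mathrm i\omega}}.$$
Define $K(x)=\int\kappa(x-\log\zeta)\,\varrho^{\otimes m}(d\zeta)$. By Step 3,
$$\int e^{s\|x\|}|K|\le Cme^{4\pi\tau}\Big(\int|\zeta|^s\,d|\varrho|\Big)^m\le e^{C\Omega m}.$$
Its Fourier transform is $\hat\kappa(\omega)/\prod_j\mathbb EW_j^{-\mathrm i\omega_j}$. Hence $\kappa=\mathbb EK(\cdot-\log W)$. Replacing $K$ by its real part preserves both properties. ∎

**Proof of Lemma 3:** The functions on $\{0,1\}^d$ that satisfy (5) form a compact convex set. By hypothesis it is disjoint from the space of polynomials of degree at most $k$. By separation, some function $\sigma$ is orthogonal to that space and has positive inner product with every member of the set. Choose the member that equals $f$ where $\sigma>0$ and $\lambda f$ elsewhere. Then
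$$\langle\sigma_+,f\rangle>\lambda\langle\sigma_-,f\rangle .$$
Since $\sigma$ is orthogonal to constants, $\sigma_+$ and $\sigma_-$ have the same positive mass. Normalize them, and let $\tilde V\sim\sigma_+$ and $V\sim\sigma_-$. These vectors have the same $k$-variate margins, and $\mathbb Ef(\tilde V)>\lambda\,\mathbb Ef(V)$.

Next smooth both vectors in the same way. Add an independent vector whose density is continuous and compactly supported in $(0,\eta)^d$. Then, with probability $\eta$, replace the result by a uniform point of $[0,1]^d$. The margins still agree. For small $\eta$ the strict inequality persists, because $f$ is continuous.

Finally, put $\xi=RV$ and $\tilde\xi=R\tilde V$, with $R$ as in Section A.3. Since $V$ and $\tilde V$ are bounded, $\nu(\mathcal S)=\mathbb Ef(V)$ and $\tilde\nu(\mathcal S)=\mathbb Ef(\tilde V)$. For $\|x\|\ge2$, the integral defining $\mathcal P$ may be taken over $(0,\infty)$. So both densities are continuous and homogeneous of degree $-(s+d)$ there. They are bounded below by $\eta f_0>0$. ∎
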